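# Saving Parametrised Spiders with Nonlinear Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

A ZX diagram for a gate $e^{i\theta H}$ depends on $\theta$ through the phases of some of its spiders. The standard constructions make these phases linear in $\theta$. We ask whether nonlinear phases can reduce the number of parametrised spiders, and show that the saving is unbounded but at most logarithmic.

First, we study exact representations. For $m$ parallel copies of a generic gate with $m+1$ eigenvalues, the optimal count is $\Theta(m\log\log m)$ with linear phases and $\Theta(m)$ with nonlinear ones. The separation also holds for unitary circuits without post-selection, on an exponentially long parameter interval.

Secondly, we allow an error $\varepsilon$. A generic gate with $m+1$ eigenvalues then needs $\Theta(m\log(1/\varepsilon)/\log(m/\varepsilon))$ parametrised spiders, compared with $m$ for linear phases. Conversely, any $s$ nonlinear phases can be replaced by $O(s\log s)$ linear ones. At constant error, the largest possible saving is therefore exactly logarithmic.

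## 1 Introduction

A parametrised quantum circuit consists of a fixed part and some rotations whose angles are set before each run. In the ZX-calculus [1], these rotations become *parametrised spiders*. Their number measures how much of the circuit has to remain adjustable.

Koch [2, §4.1] studied how many parametrised spiders are needed for a gate $e^{i\theta H}$ when the rest of the diagram is arbitrary. He showed that one spider per non-zero eigenvalue suffices, and that the spectrum $\{-\lambda,0,\lambda\}$ requires two. The general relationship with the spectrum was left open. His definition allows a phase to be any function of $\theta$, but all his constructions use linear functions. This suggests a question that, to our knowledge, has not been considered: **is anything lost by using only linear phases?**

One might expect not, since $e^{i\theta H}$ is a group homomorphism and its eigenphases are linear in $\theta$. Earlier work does not settle the matter. Van de Wetering et al. [3] minimise the parameter count of Clifford circuits with single-use parameters, under reparametrisations that are affine. Armaos and Argiriou [4] show that square-root angle functions can lower a different cost, the CNOT count of circuits that are Clifford at $\theta=0$.

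### 1.1 Main Contributions

For exact representations, we obtain the following results.

- We identify the optimal number of linear phases with a subset-sum invariant of the spectrum (Theorem 3.2).
- We prove that this number is $\Theta(m\log\log m)$ for $m$ parallel copies of a generic gate with $m+1$ eigenvalues (Theorems 3.6 and 3.9). Hamming weight phasing [5] gives $O(m\log m)$.
- We represent the same gate with $4m$ nonlinear phases (Theorem 4.3). We also implement it by a circuit with $O(m)$ rotations for $|\theta|\le 2^m/\|H\|$ (Theorem 4.5).

For approximate representations, we obtain the following.

- We show that nonlinear phases never save more than a logarithmic factor, even with post-selection and discontinuous phases (Theorem 5.2).
- We determine the optimal count for generic gates at every precision, up to constants. This shows that circuits with smooth phases attain the logarithmic factor (Theorem 5.4).

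### 1.2 Structure of this Paper

Section 2 fixes the model and Section 3 treats linear phases. Sections 4 and 5 treat nonlinear phases in the exact and the approximate setting. Section 6 discusses what remains open. One routine proof is deferred to Appendix A.

## 2 Background

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\mathbb N$ contains $0$. Implied constants are absolute unless stated otherwise.

### 2.1 Gates, Diagrams and Circuits

A *gate* is a family $U(\theta)=e^{i\theta H}$, where $H=\sum_{j=0}^m\lambda_j\Pi_j$ has distinct eigenvalues $\lambda_j$, spectral projectors $\Pi_j$, and $m\ge1$. Global phases are irrelevant, so we take $\lambda_0=0$. We write $\Lambda$ for the spectrum and $\lambda=(\lambda_1,\dots,\lambda_m)$. The gate is *generic* if $\lambda_1,\dots,\lambda_m$ are linearly independent over $\mathbb Q$, which holds for almost every $\lambda$.

Consider a diagram whose parametrised spiders have phases $f_1(\theta),\dots,f_s(\theta)$. Unfusing them gives states $|0\rangle+e^{if_k(\theta)}|1\rangle$ plugged into a fixed diagram. The matrix of the diagram is therefore
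$$D(\theta)=\sum_{y\in\{0,1\}^s}e^{i\,y\cdot f(\theta)}A_y \tag{1}$$
for fixed matrices $A_y$. By universality of the calculus [1], every expression (1) comes from such a diagram.

**Definition 2.1.** The diagram $D$ *represents* $U$ with error $\varepsilon$ on an interval $J$ if for each $\theta\in J$ there is a scalar $g(\theta)$ with $\|g(\theta)D(\theta)-U(\theta)\|\le\varepsilon$ in operator norm. For $J=\mathbb R$, we define:

- $s_\varepsilon(U)$, the least possible $s$ when the $f_k$ are arbitrary real functions;
- $\ell(U)$, the least possible $s$ when $\varepsilon=0$ and the phases are *linear*, meaning $f_k(\theta)=a_k\theta+c_k$.

A *rotation* is a unitary $e^{i\alpha\Pi}$ with $\Pi$ a fixed projector. It costs one single-qubit phase gate: compute $\Pi$ into an ancilla, apply the phase there, and uncompute.

A *circuit* $C(\theta)$ is a product of fixed unitaries and rotations with angles $f_k(\theta)$. It *implements* $U$ with error $\varepsilon$ if, up to a global phase,
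$$\|C(\theta)(I\otimes|0\rangle)-U(\theta)\otimes|0\rangle\|\le\varepsilon, \tag{2}$$
where $|0\rangle$ is the state of the ancillae. Adding a control or taking the adjoint preserves the number of rotations. Post-selecting the ancillae of a circuit with $s$ rotations gives an expression (1), so lower bounds for diagrams apply to circuits.

### 2.2 Reading Eigenphases from a Diagram

Suppose $D$ represents $U$ with error $\varepsilon\le 1/4$. Choose a unit eigenvector $v_j$ for each $\lambda_j$ and put
$$p_j(\theta)=\langle v_j|D(\theta)|v_j\rangle,\qquad r_j=p_j\overline{p_0}.$$
The inequality $|gp_j-e^{i\lambda_j\theta}|\le\varepsilon$ gives the following.

**Fact 2.2.** For $\theta\in J$, the number $r_j(\theta)$ is non-zero and its argument is within $2\arcsin\varepsilon$ of $\lambda_j\theta$, modulo $2\pi$. If $\varepsilon=0$, then $p_j=e^{i\lambda_j\theta}p_0$.

In the exact case, the $p_j$ are thus linearly independent. They lie in the span of the $2^s$ functions $e^{iy\cdot f}$, so
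$$s_0(U)\ge\log|\Lambda|. \tag{3}$$

The *mean* of a finite sum $\sum_\mu c_\mu e^{i\mu\theta}$ is the limit of its average over $[-T,T]$ as $T\to\infty$. It equals $c_0$.

## 3 Linear Phases

We first turn $\ell(U)$ into a combinatorial quantity. We then compute its order for parallel copies of a gate.

### 3.1 A Formula in Terms of the Spectrum

**Definition 3.1.** For a finite subset $X$ of an abelian group, let $\rho(X)$ be the least length of a list of group elements such that every element of $X$ is the sum of a sublist.

For real numbers, this is essentially the subset-sum rank studied by Moulton [6] and recently by Grozev [7]. The construction in the next proof is the commuting generator decomposition of Izmaylov et al. [8]. The converse uses the familiar Fourier expansion of a parametrised circuit [9].

**Theorem 3.2.** Let $U$ be a gate.

1. We have $\ell(U)=\min_{b\in\mathbb R}\rho(\Lambda+b)$, and a circuit attains this count. No diagram with fewer linear phases is exact on any interval of positive length.
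2. If a diagram with $s$ linear phases has error at most $1/4$ on $\mathbb R$, then $s\ge\ell(U)/2$. If $U$ is generic, then $s\ge m=\ell(U)$.

*Proof.* Suppose $\lambda_j+b=a\cdot y^j$ for all $j$, with $y^j\in\{0,1\}^s$. The projectors $\Pi'_k=\sum_jy^j_k\Pi_j$ commute, and $\prod_ke^{ia_k\theta\Pi'_k}=e^{ib\theta}U(\theta)$.

Conversely, take an exact diagram with slopes $a_1,\dots,a_s$. All frequencies of the $p_j$ are subset sums of $a$. Choose a frequency $b$ that occurs in $p_0$. Distinct exponentials are linearly independent on any interval, so Fact 2.2 shows that $\lambda_j+b$ occurs in $p_j$. This proves part 1.

For part 2, the function $F=\operatorname{Re}(e^{-i\lambda_j\theta}r_j)$ is positive everywhere by Fact 2.2. Its mean is positive, because $0<\operatorname{mean}(F^2)\le\sup F\cdot\operatorname{mean}(F)$. Hence $\lambda_j$ is a frequency of $r_j$, and so lies in $a\cdot\{-1,0,1\}^s$. It follows that $\rho(\Lambda)\le2s$ and that the rational span of $\Lambda$ has dimension at most $s$. Finally, $\rho(\Lambda)\le m$ always holds. ∎

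Our main example is the layer $U(\theta)^{\otimes m}$, in which $m$ copies of a gate with $m+1$ eigenvalues share one parameter. Let
$$\Delta_m=\{x\in\mathbb N^m: x_1+\dots+x_m\le m\}.$$
Let $\Pi_x$ project onto the states in which exactly $x_j$ of the copies lie in the $j$-th eigenspace, for each $j\in[m]$. Then
$$U(\theta)^{\otimes m}=\sum_{x\in\Delta_m}e^{i\theta\,\lambda\cdot x}\,\Pi_x. \tag{4}$$
In particular, $\ell(U^{\otimes m})\le\rho(\Delta_m)$, with $\rho$ computed in $\mathbb Z^m$.

### 3.2 Upper Bound for Parallel Copies

Writing each $x_j$ in binary gives $\rho(\Delta_m)=O(m\log m)$. This is Hamming weight phasing [5]. To do better, we let different coordinates share list elements.

**Lemma 3.3.** Let $q$ be a power of two, and index the standard basis vectors $e_p$ of $\mathbb Z^{q^2}$ by the points $p\in\mathbb F_q^2$. Then
$$\rho(\{te_p: p\in\mathbb F_q^2,\ 0\le t<q\})\le2q^2.$$

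*Proof.* List the indicator vectors of the $q^2$ non-vertical lines, together with the $q^2$ vectors $-e_p$. Add up $t$ non-vertical lines through $p$. The result is $t$ at $p$, is $1$ at every other point of these lines, and is $0$ elsewhere. Cancel the unwanted ones using the vectors $-e_{p'}$. ∎

To handle several non-zero entries, we send them to different blocks of coordinates, as in the replication-based batch codes of Ishai et al. [10].

**Lemma 3.4.** Let $b$ divide $n$. There are three partitions of $[n]$ into blocks of size $b$ with the following property. For every $S\subseteq[n]$ with $|S|\le n/(128b^2)$, the elements of $S$ can be assigned to distinct blocks containing them. Blocks of different partitions count as distinct.

The proof is in Appendix A.

**Corollary 3.5.** Let $n$ and $q\ge128$ be powers of two with $q^5\le n$. The set of vectors in $\{0,\dots,q-1\}^n$ with at most $n/q^5$ non-zero entries has $\rho\le6n$.

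*Proof.* Apply Lemma 3.4 with $b=q^2$, noting that $128b^2\le q^5$. Give each of the $3n/b$ blocks its own copy of the list from Lemma 3.3. Produce each non-zero entry in the block assigned to it. ∎

**Theorem 3.6.** For $m\ge4$, every gate with $m+1$ eigenvalues satisfies $\ell(U^{\otimes m})=O(m\log\log m)$.

*Proof.* It suffices to bound $\rho(\Delta_n)$ for the power of two $n\in[m,2m)$. Put $q_j=128^{2^j}$ for $j\ge0$, and split the entries of $x\in\Delta_n$ by size.

Entries below $q_0^5=2^{35}$ are written in binary, using $35n$ list elements. Every other entry lies in a range $[q_j^5,q_j^{10})$ with $q_j^5\le n$. There are at most $\log\log n$ such ranges.

At most $n/q_j^5$ entries lie in the $j$-th range, and each has at most ten digits in base $q_j$. Ten scaled copies of the list from Corollary 3.5 therefore produce these entries. Hence $\rho(\Delta_n)\le35n+60n\log\log n$. ∎

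### 3.3 Lower Bound for Parallel Copies

Since $|\Delta_m|\le4^m$, counting eigenvalues cannot give a superlinear bound. We instead count integer relations between the slopes of a diagram, and show that new relations are needed at each of about $\log\log m$ scales.

Let $U$ be generic and put $N=\ell(U^{\otimes m})\le m^2$. Take an optimal list $a\in\mathbb R^N$ from Theorem 3.2. Subtracting the representation of the eigenvalue $0$ shows that
$$\text{every }x\in\Delta_m\text{ has some }y\in\{-1,0,1\}^N\text{ with }a\cdot y=\lambda\cdot x. \tag{5}$$
Put $\kappa=16\ln(4N)$. The first step uses square-root cancellation, as in the bounds on additive dimension of Candela and Helfgott [11].

**Lemma 3.7.** For each $t\in[m]$, there is a set $P\subseteq\mathbb Z^N$ of $(t+1)^m$ vectors such that:

- every $y\in P$ has $\|y\|_\infty\le\frac12\sqrt{\kappa t}$;
- the numbers $a\cdot y$ for $y\in P$ are distinct and lie in $\lambda\cdot\{-t,\dots,t\}^m$.

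*Proof.* Partition $[m]$ into $k\le2t$ parts of size at most $\lfloor m/t\rfloor$. Given $x\in\{0,\dots,t\}^m$, let $x^1,\dots,x^k$ be its restrictions to the parts, extended by zero. Each lies in $\Delta_m$, so (5) supplies vectors $y^1,\dots,y^k$.

Choose independent uniform signs $\sigma_i$. By Hoeffding's inequality, a given coordinate of $y=\sum_i\sigma_iy^i$ exceeds $\frac12\sqrt{\kappa t}$ in absolute value with probability at most $2e^{-\kappa/16}=1/(2N)$. Some choice of signs therefore meets the bound in all coordinates. Put one such $y$ into $P$ for each $x$.

We have $a\cdot y=\lambda\cdot x'$, where $x'=\sum_i\sigma_ix^i$. By genericity this number determines $x'$, and taking absolute values of the entries recovers $x$. ∎

For a positive integer $R$, let $Q(R)$ be the largest number of vectors in $\{0,\dots,R-1\}^N$ that share a value of $a\cdot y$.

**Lemma 3.8.** If $R$ is even and $\kappa\le R^2\le m$, then
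$$Q(4R^2)\ge Q(R)^2\left(\frac R{6\kappa}\right)^m.$$

*Proof.* Let $F$ be a set of vectors attaining $Q(R)$. Take $P$ from Lemma 3.7 with $t=\lfloor R^2/\kappa\rfloor$, so that its entries are at most $R/2$ in absolute value. Then
$$Y=F+P+\tfrac R2(1,\dots,1)\subseteq\{0,\dots,2R-1\}^N.$$
For $y\in Y$, the value $a\cdot y$ determines the summand from $P$. Hence $|Y|=Q(R)(t+1)^m$.

By uniqueness of digits in base $2R$, the vectors $y+2Ry'$ with $y,y'\in Y$ are $|Y|^2$ distinct elements of $\{0,\dots,4R^2-1\}^N$. Their inner products with $a$ lie in a single translate of
$$\lambda\cdot\{-(2R+1)t,\dots,(2R+1)t\}^m.$$
This set has at most $(6R(t+1))^m$ elements. So some value is shared by at least $Q(R)^2((t+1)/6R)^m$ of the vectors. Finally, $t+1\ge R^2/\kappa$. ∎

**Theorem 3.9.** Every generic gate with $m+1$ eigenvalues satisfies
$$\ell(U^{\otimes m})\ge\frac m2\big(\log\log m-\log\log\log m-O(1)\big).$$

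*Proof.* For $j\ge1$, put $R_j=2^{2^j-2}$, so that $R_{j+1}=4R_j^2$. Let $\phi_j=2^{-j}\log Q(R_j)$. Since $1\le Q(R)\le R^N$, we have $0\le\phi_j\le N$.

Whenever $\log(24\kappa)\le2^j\le\frac12\log m$, Lemma 3.8 applies to $R_j$ and gives
$$\phi_{j+1}\ge\phi_j+\frac m2\left(1-\frac{\log(24\kappa)}{2^j}\right).$$
As $\kappa=O(\log m)$, this holds for at least $\log\log m-\log\log\log m-O(1)$ consecutive values of $j$. Over these values, the fractions $\log(24\kappa)/2^j$ sum to at most $2$. Adding the inequalities proves the bound on $N$. ∎

## 4 Exact Representations with Nonlinear Phases

We now beat Theorem 3.9, first with diagrams and then with circuits. The idea is easiest to see with the green boxes of the ZXW-calculus, which carry any complex number in place of $e^{i\alpha}$.

**Example 4.1.** Let $H=\operatorname{diag}(0,1,2,4)$. The subset sums of two numbers are symmetric about their average, and this spectrum is not. So $\ell(U)=3$. Now put $z=e^{i\theta}$ and label two boxes with $z^2+z$ and $z^2-z$. The products of subsets of these labels are
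$$1,\qquad z^2+z,\qquad z^2-z,\qquad z^4-z^2.$$
Their span contains $1,z,z^2,z^4$, so two boxes suffice.

### 4.1 General Construction

Let $\zeta_1,\dots,\zeta_{2m}$ be the $2m$-th roots of unity. For $u\in\mathbb C^m$ and $S\subseteq[2m]$, define
$$L_k(u)=\sum_{j=1}^m\zeta_k^{j-1}u_j,\qquad L_S=\prod_{k\in S}L_k.$$
The next lemma replaces powers of the variables by products of *distinct* linear forms. The underlying interpolation argument is due to Chung and Yao [12]. We also need a bound on the coefficients.

**Lemma 4.2.** For each $x\in\Delta_m$, there are numbers $c_{x,S}$ with $|c_{x,S}|\le8^{m|S|}$ and
$$\prod_{j=1}^m(1+u_j)^{x_j}=\sum_{S\subseteq[2m]}c_{x,S}L_S(u).$$

*Proof.* The constant term is $1$. Fix $d\in[m]$, let $F$ be the degree-$d$ part of the left side, and put $E=[m+d-1]$.

For each $d$-element set $S\subseteq E$, let $w_S\in\mathbb C^m$ be the coefficient vector of the polynomial $\prod_{k\in E\setminus S}(X-\zeta_k)$. Then $L_k(w_S)$ is the value of this polynomial at $\zeta_k$. Hence $L_{S'}(w_S)=0$ for every other $d$-element set $S'\subseteq E$.

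For $k\in S$, the number $|L_k(w_S)|$ is obtained from $\prod_{k'\ne k}|\zeta_k-\zeta_{k'}|=2m$ by omitting $m$ factors, each at most $2$. Thus $|L_S(w_S)|\ge2^{-md}$.

These $L_S$ are therefore linearly independent. There are $\binom{m+d-1}{d}$ of them, so they form a basis of the homogeneous polynomials of degree $d$. The coefficient of $L_S$ in $F$ is $F(w_S)/L_S(w_S)$.

The entries of $w_S$ are at most $2^m$ in absolute value. The coefficients of $F$ are non-negative and sum to at most $\binom md\le2^{md}$. So $|F(w_S)|\le4^{md}$, which gives the bound. ∎

To return to real phases, note that every complex number $w$ with $|w|<1$ satisfies
$$w=e^{i\alpha_+(w)}+e^{i\alpha_-(w)}-1,\qquad \alpha_\pm(w)=\arg(1+w)\pm\arccos\frac{|1+w|}2. \tag{6}$$
Both angles are real-analytic in $w$.

**Theorem 4.3.** For every gate with $m+1$ eigenvalues, $U^{\otimes m}$ is represented exactly on $\mathbb R$ by a diagram with $4m$ real-analytic phases and $g=1$. If $U$ is generic, then
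$$m\le s_0(U^{\otimes m})\le4m,\qquad\text{whereas}\qquad\ell(U^{\otimes m})=\Theta(m\log\log m).$$

*Proof.* Put $u_j=e^{i\lambda_j\theta}-1$. Suppose that $|L_k(u)|\le\eta$ for all $k$ throughout the parameter range. Use the $4m$ phases
$$f_{k,\pm}(\theta)=\alpha_\pm\big(L_k(u)/2\eta\big).$$
By (6), we have $L_k(u)=2\eta(e^{if_{k,+}}+e^{if_{k,-}}-1)$. Substitute this into Lemma 4.2. No $L_k$ is repeated within a product, so we obtain constants $\beta_{x,y}$ with
$$e^{i\theta\lambda\cdot x}=\sum_{y\in\{0,1\}^{4m}}\beta_{x,y}e^{iy\cdot f(\theta)},\qquad\sum_y|\beta_{x,y}|\le(1+6\eta\,8^m)^{2m}. \tag{7}$$
By (4), the matrices $A_y=\sum_x\beta_{x,y}\Pi_x$ give the required diagram. The choice $\eta=2m$ is valid for all real $\theta$.

For generic $U$, the layer has $\binom{2m}m\ge2^m$ eigenvalues. The remaining claims follow from (3) and Theorems 3.6 and 3.9. ∎

### 4.2 Removing Post-Selection

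On a short interval, the coefficients in (7) are small enough to give a unitary circuit. We join such intervals by running two copies of a circuit and resetting the angles of one while the other is in use.

**Lemma 4.4.** Let $C$ be a circuit with $s$ rotations whose angles are left free. Let $U$ be a gate, $J$ an interval and $h>0$. Suppose that for every integer $n$ there is a smooth angle assignment
$$\alpha^n:(nh-h,nh+h)\to\mathbb R^s$$
for which (2) holds, with no global phase, at all points of $J$ in its domain. Then a circuit with $2s+2$ rotations and smooth phases implements $U$ with error $\varepsilon$ on $J$.

*Proof.* Let $\chi$ be a smooth function that is supported in $(-1,1)$ and equals $1$ on $[-\frac34,\frac34]$. For $b\in\{0,1\}$, let $C_b$ be the circuit $C$ with angles
$$\sum_{n\equiv b\ (\mathrm{mod}\ 2)}\chi(\theta/h-n)\,\alpha^n(\theta).$$
Choose a smooth function $\varphi$ that equals $0$ within distance $h/4$ of the even multiples of $h$, and equals $\pi$ within distance $h/4$ of the odd multiples.

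Apply $e^{i\varphi(\theta)|-\rangle\langle-|}$ to a new ancilla. Then apply $\sum_b|b\rangle\langle b|\otimes C_b$, and undo the first rotation.

If branch $b$ has non-zero amplitude, then $\theta$ is within $3h/4$ of some $nh$ with $n\equiv b$. In that case $C_b$ has angles $\alpha^n(\theta)$ and satisfies (2). The two branches are orthogonal, so the total error is at most $\varepsilon$. ∎

**Theorem 4.5.** Let $U$ have $m+1$ eigenvalues and let $T>0$. A circuit with $O(m+\log(2+T\|H\|))$ rotations and smooth phases implements $U^{\otimes m}$ exactly on $[-T,T]$.

*Proof.* Put $\eta=8^{-m}/(20m)$ and $h=\eta/(m\|H\|)$. For $|\theta|\le h$, we have $|L_k(u)|\le m\|H\||\theta|\le\eta$. So (7) holds with $\sum_y|\beta_{x,y}|\le e^{0.6}<2$.

We use a linear combination of unitaries followed by oblivious amplitude amplification, as in Berry et al. [13]. Take $4m$ ancillae and a two-qubit flag, and define
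$$|\psi_x\rangle=\sum_y\sqrt{|\beta_{x,y}|/2}\,|y,0\rangle+\gamma_x|0,1\rangle,$$
$$|\psi'_x\rangle=\sum_ye^{-i\arg\beta_{x,y}}\sqrt{|\beta_{x,y}|/2}\,|y,0\rangle+\gamma_x|0,2\rangle.$$
Here $\gamma_x\ge0$ normalises both states.

Let $W$ prepare $|\psi_x\rangle$ controlled on $\Pi_x$, apply the $4m$ phases to the ancillae, and unprepare $|\psi'_x\rangle$ controlled on $\Pi_x$. By (7), the block $M=\langle0|W|0\rangle$ equals $\frac12U(\theta)^{\otimes m}$.

Let $Z=I-2|0\rangle\langle0|$ on the ancillae and flag. The corresponding block of $-WZW^\dagger ZW$ is
$$3M-4MM^\dagger M=U(\theta)^{\otimes m}.$$
This block is unitary, so the ancillae return to $|0\rangle$. We thus have an exact circuit with $12m$ rotations for $|\theta|\le h$.

An integer $n$ with $|n|\le T/h+1$ can be encoded in $B=O(m+\log(2+T\|H\|))$ bits. Write it into a register using $B$ rotations $e^{i\alpha|-\rangle\langle-|}$ with $\alpha\in\{0,\pi\}$. Apply the fixed unitary that performs $U(nh)^{\otimes m}$ when the register holds $n$, and erase the register with $B$ more rotations. Then run the short-range circuit at $\theta-nh$.

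The result is exact for $|\theta-nh|<h$, and only its angles depend on $n$. Lemma 4.4 completes the proof. ∎

For $T=2^m/\|H\|$, this circuit has $O(m)$ rotations. For generic $U$, Theorems 3.2 and 3.9 show that linear phases need $\Omega(m\log\log m)$ rotations on any interval, however short.

## 5 Approximate Representations

We now bound the saving for arbitrary gates, and then show that the bound is attained at constant error.

### 5.1 A No-Go Theorem

The lower bounds rest on the following result, in the form given by Goldberg and Jerrum [15].

**Theorem 5.1 (Warren [14]).** Consider $M$ real polynomials of degree at most $d\ge1$ in $v\le M$ variables. Their signs take at most $(8edM/v)^v$ values in $\{-,0,+\}^M$.

Take a diagram with $s$ parametrised spiders and error at most $1/4$ on $\mathbb R$. By Fact 2.2, $r_1$ is not constant, so $s\ge1$. For a constant $c\in\mathbb C$, the function $\operatorname{Re}(c\,r_j)$ is a real polynomial of degree at most $2s$ in the $2s$ quantities $\cos f_k$ and $\sin f_k$. Hence any $M\ge2s$ functions of this form show at most
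$$(8eM)^{2s} \tag{8}$$
sign patterns as $\theta$ varies. No regularity of the phases is needed.

**Theorem 5.2.** If $s_{1/4}(U)\le s$, then $\ell(U)=O(s\log(2s))$. In particular, this holds if $s_0(U)\le s$.

A set is *dissociated* if its subset sums are distinct. For linear phases, the counting below reduces to the known $O(s\log s)$ bound on dissociated sets spanned by $s$ elements [11, 16]. To handle arbitrary phases, we combine (8) with Riesz products, a standard tool in the theory of Sidon sets [17].

*Proof.* After reordering, let $\{\lambda_1,\dots,\lambda_d\}$ be a maximal dissociated subset of $\Lambda$. By maximality, every eigenvalue is a $\{-1,0,1\}$-combination of these numbers. So $\ell(U)\le2d$, and we may assume $d\ge s$.

Consider the signs of $\operatorname{Re}r_j$ and $\operatorname{Im}r_j$ for $j\in[d]$. A pattern $\sigma$ that occurs places each $r_j$ in a closed quadrant. Let $\omega_{\sigma,j}$ be the unit complex number bisecting that quadrant, and put
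$$G_\sigma(\theta)=\prod_{j=1}^d\Big(1+\operatorname{Re}\big(\overline{\omega_{\sigma,j}}\,e^{i\lambda_j\theta}\big)\Big).$$
This function is non-negative. Its mean is $1$, since no non-trivial $\{-1,0,1\}$-combination of $\lambda_1,\dots,\lambda_d$ vanishes.

If $\theta$ has pattern $\sigma$, then by Fact 2.2 each factor is at least
$$1+\cos\big(\tfrac\pi4+2\arcsin\tfrac14\big)>\tfrac54.$$
Therefore $\sum_\sigma G_\sigma\ge(5/4)^d$ everywhere. Taking means and using (8) gives
$$(5/4)^d\le(16ed)^{2s}.$$
Hence $d=O(s\log(2s))$. ∎

### 5.2 Generic Gates

To attain this bound, we store logarithmically many bits in each angle. Such a capacity is familiar from coin weighing [18]. Senge [19, §10.30.1] also claims that circuits with $s$ trainable gates can shatter $\Theta(s\log s)$ points at constant margin. We need a coherent read-out that can be uncomputed, and Lemma 3.3 provides an exact one.

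**Lemma 5.3.** Let $q$ be a power of two. There is a circuit with $2q^2$ rotations such that, for every table $\tau\in\{0,\dots,q-1\}^{q^2}$, some choice of angles gives $|p,0\rangle\mapsto|p,\tau_p\rangle$ for all addresses $p$.

*Proof.* Let $w_1,\dots,w_{2q^2}$ be the list from Lemma 3.3, and fix a sublist summing to each $te_p$. Let $\Pi'_k$ project onto the states $|p,t\rangle$ whose sublist contains $w_k$. Give the corresponding rotation the angle $2\pi(w_k\cdot\tau)/q$.

Together, the rotations multiply $|p,t\rangle$ by $e^{2\pi it\tau_p/q}$. Apply the Fourier transform over $\mathbb Z_q$ to the second register before them, and its inverse afterwards. ∎

**Theorem 5.4.** Let $m\ge2$ and $0<\varepsilon\le1/4$, and put
$$\Phi=\frac{m\log(1/\varepsilon)}{\log(m/\varepsilon)}.$$
Every gate with $m+1$ eigenvalues is implemented with error $\varepsilon$ on $\mathbb R$ by a circuit with $O(\Phi)$ rotations and smooth phases. Every generic such gate has $s_\varepsilon(U)=\Theta(\Phi)$.

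*Proof.* We start with the upper bound. Let $b=\lceil\log(2\pi/\varepsilon)\rceil$. If $b>\frac14\log m$, then $m=O(\Phi)$ and Theorem 3.2 suffices.

Otherwise, let $q$ be the least power of two with $q^2\ge8mb/\log m$. Then $q^2=O(\Phi)$ and $\log q\ge\frac14\log m\ge b$. Each table cell holds
$$\lfloor(\log q)/b\rfloor\ge(\log m)/(8b)$$
words of $b$ bits. So the table has room for $m$ words $k_1,\dots,k_m$.

Controlled on $\Pi_j$, write the address of the cell containing $k_j$, using an arbitrary address for $j=0$. Apply Lemma 5.3. A fixed unitary now reads $k_j$ from the output register and applies the phase $e^{2\pi ik_j/2^b}$ when $j\ge1$. Undo the look-up and erase the address. With $4q^2$ rotations, this implements exactly
$$\Pi_0+\sum_{j=1}^me^{2\pi ik_j/2^b}\Pi_j.$$
Only the angles depend on the words.

Put $h=\varepsilon/(2\|H\|)$. For each integer $n$, choose the words so that $2\pi k_j/2^b$ is within $\pi/2^b\le\varepsilon/2$ of $\lambda_jnh$ modulo $2\pi$. The error is then at most $\varepsilon$ for $|\theta-nh|<h$. Lemma 4.4 gives a circuit with $8q^2+2$ rotations and smooth phases.

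For the lower bound, let $U$ be generic and put $K=\lfloor1/\varepsilon\rfloor\ge4$. Divide the plane into $K$ equal open sectors centred on the $K$-th roots of unity. Note that $2\arcsin\varepsilon<\pi/K$.

By Kronecker's theorem, the curve $(e^{i\lambda_1\theta},\dots,e^{i\lambda_m\theta})$ is dense in the torus. Fact 2.2 then shows that $(r_1,\dots,r_m)$ visits all $K^m$ combinations of sectors. The sector containing $r_j$ is determined by the signs of the $K$ functions $\operatorname{Im}(e^{-i\pi(2k+1)/K}r_j)$, for $0\le k<K$.

If $2s>mK$, then $s\ge\Phi$. Otherwise (8) gives $K^m\le(8emK)^{2s}$, and so $s=\Omega(\Phi)$. ∎

Generic gates have $\ell(U)=m$, so Theorems 5.2 and 5.4 determine the largest saving.

**Corollary 5.5.** For each fixed $\varepsilon\in(0,1/4]$,
$$\max\{\ell(U):s_\varepsilon(U)\le s\}=\Theta_\varepsilon(s\log s)\qquad\text{as }s\to\infty.$$

By part 2 of Theorem 3.2, the order is unchanged if the linear diagram is allowed the same error.

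## 6 Discussion

### 6.1 Summary of Results

With linear phases, the number of parametrised spiders is the subset-sum rank of the best translate of the spectrum. This gives the relationship sought in [2, §6.2] exactly for linear phases, and up to a logarithmic factor for arbitrary ones. The two counts are not equivalent up to constants. For a generic gate $U$ with $m+1$ eigenvalues, we found:

| Task | Linear phases | Arbitrary phases |
|---|---|---|
| $U^{\otimes m}$, exactly | $\Theta(m\log\log m)$ | $\Theta(m)$ |
| $U$, with constant error | $m$ | $\Theta(m/\log m)$ |

No gate has a ratio of larger order than the one in the second row.

### 6.2 Discussion and Future Work

As in [2], we count only parametrised spiders. The fixed unitaries may be large and our constants are not optimised, so the constructions do not by themselves give savings on hardware.

Two questions remain open for exact representations. First, we have only placed $\max\{\ell(U):s_0(U)\le s\}$ between $\Omega(s\log\log s)$ and $O(s\log s)$. Secondly, the diagram in Theorem 4.3 is valid on the whole real line, whereas the circuit in Theorem 4.5 pays logarithmically for the length of the interval. We do not know whether nonlinear phases help a unitary circuit that must be exact for every real $\theta$.

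## Appendix A: Additional Proofs

*Proof of Lemma 3.4.* Choose the three partitions independently. Each is given by a uniformly random bijection from $[n]$ to $n$ slots grouped into blocks of size $b$. By Hall's theorem, it suffices that every set $S$ of size $k\le n/(128b^2)$ meets at least $k$ blocks in total.

Fix $S$ and reveal the $3k$ placements of its elements one at a time. Call a placement a *repeat* if its block has already been hit. After $j<k$ placements in the current partition, the conditional probability of a repeat is at most
$$\frac{j(b-1)}{n-j}\le\frac{kb}n,$$
where we use $jb\le n$.

If $S$ meets fewer than $k$ blocks, then there are at least $2k$ repeats. This has probability at most $2^{3k}(kb/n)^{2k}$. There are at most $(en/k)^k$ sets of size $k$, so the total failure probability is at most
$$\sum_{1\le k\le n/(128b^2)}\left(\frac{8ekb^2}{n}\right)^k\le\sum_{k\ge1}\left(\frac e{16}\right)^k<1.\qquad∎$$
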